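# Learning with Lipschitz Generative Models without Coherence: The Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a signal $F(z)$, where $F:\mathbb R^k\to\mathbb R^N$ is $L$-Lipschitz and $z$ is standard Gaussian, from $m$ of its coefficients in a prescribed orthonormal basis. Existing guarantees require $m$ to exceed $k$ times a coherence parameter, the variation, which is typically at least $k$ and can be of order $N$. We determine what is possible with no assumption on this parameter. When $m/k\to\infty$ and $\log m=O(k)$, the optimal mean squared error for the worst map and basis is
$$(1+o(1))\,\frac{4L^2}{(m/k)^{2/k}-1}.$$
In particular, a number of measurements linear in $k$ reduces the error to any fixed fraction of $L^2k$, for every map and every basis. Independent sampling attains this value, and adaptive sampling cannot improve the constant. The upper bounds extend to noisy, vector-valued measurements from any nondegenerate distribution. We also analyze the Monte Carlo approximation of local coherences used in practice. It attains the same optimal error, whereas sampling from the exact local coherences can require exponentially many measurements.

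## 1 Introduction

A generative model describes plausible signals as the outputs $F(z)$ of a known map applied to a random latent code $z\in\mathbb R^k$. Such models are widely used as priors in inverse problems. In most of these problems the measurements cannot be designed freely. They must be selected from a given family, such as the Fourier coefficients of the signal.

Adcock, Cardenas and Dexter [1] developed a general theory for this situation. For Lipschitz, positively homogeneous maps $F$, their measurement condition is, up to logarithms, $m\gtrsim\Phi\cdot k$. Here $\Phi$ is the *variation*, which records how strongly one measurement can respond to a normalized difference of two signals in the range of $F$. The Lipschitz constant gives no control of $\Phi$, and in practice $\Phi$ is only estimated heuristically. This suggests the following question: *if nothing is assumed about the variation, how accurately can a signal drawn from a Lipschitz generative model be recovered from $m$ measurements?*

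Classical compressed sensing suggests that no general guarantee exists, since a signal that is sparse in the measurement basis is missed by most samples. We show that a Lipschitz image of a Gaussian vector can hide only a limited amount of energy in this way, and that this amount determines the optimal error.

### 1.1 The setting

We work with the following objects.

- $F:\mathbb R^k\to\mathbb R^N$ is nonconstant and $L$-Lipschitz for the Euclidean norms, and $z\sim\gamma=\mathcal N(0,I_k)$. We write
$$\bar x=\mathbb EF(z),\qquad V=\mathbb E\|F(z)-\bar x\|^2,\qquad \mathcal D=\mathbb E\|DF(z)\|_{\rm HS}^2 .$$
The Gaussian Poincaré inequality gives $V\le\mathcal D\le L^2k$.
- $\mathcal A$ is a distribution of linear operators from $\mathbb R^N$ to a separable real Hilbert space $\mathbb Y$. As in [1], it is *nondegenerate*: for some $0<\alpha\le\beta<\infty$,
$$\alpha\|x\|^2\le\mathbb E_A\|Ax\|^2\le\beta\|x\|^2,\qquad x\in\mathbb R^N. \tag{1.1}$$
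The symbol $\mathbb E_A$ always refers to $A\sim\mathcal A$.
- A *sampling density* is a function $\nu\ge0$ with $\mathbb E_A\nu(A)=1$. We draw $A_1,\dots,A_m$ independently from $\nu\,d\mathcal A$ and observe $b_i=A_ix+e_i$. The noise may be adversarial, and its size is measured by
$$\eta^2=\frac1m\sum_{i=1}^m\frac{\|e_i\|^2}{\nu(A_i)}.$$
- $\rho=m/k\ge3$ is the oversampling ratio.

Logarithms are natural, and $\lesssim$ hides an absolute constant. Asymptotic statements refer to the regime
$$\rho\to\infty,\qquad \log\rho\le C_0k, \tag{1.2}$$
where $C_0$ is any fixed constant. The terms $o(\cdot)$ and $O(\cdot)$ may depend on $C_0$, but are uniform in $N$, $F$ and the measurements.

### 1.2 Contributions

We first state our result for subsampled orthogonal matrices. Let $U\in\mathbb R^{N\times N}$ be orthogonal, with rows $u_i^\top$. An *$m$-sample algorithm* knows $F$ and $U$, reads at most $m$ entries of $UF(z)$, and returns a vector $\hat x\in\mathbb R^N$. It may be randomized, and it may choose each entry after seeing the previous ones. Define
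$$\mathcal E(k,m,L)=\sup_{N,\,U,\,F}\ \inf_{m\text{-sample algorithms}}\ \mathbb E\|F(z)-\hat x\|^2,$$
where $F$ ranges over the $L$-Lipschitz maps.

**Theorem 1.1 (Exact minimax error).** *For all $m\ge3k$, we have $\mathcal E(k,m,L)\lesssim L^2k/\log(m/k)$. In the regime (1.2),*
$$\mathcal E(k,m,L)=(1+o(1))\,\frac{4L^2}{(m/k)^{2/k}-1}. \tag{1.3}$$
*The upper bounds are attained by drawing rows independently, with probabilities proportional to $\operatorname{Var}(u_i^\top F(z))$. Formula (1.3) is unchanged if $F$ is required to be positively homogeneous.*

When $\log(m/k)=o(k)$, the right-hand side of (1.3) is $(2+o(1))L^2k/\log(m/k)$. Hence the number of measurements that is necessary and sufficient to guarantee a mean squared error of $\varepsilon^2L^2k$ is
$$m=k\cdot\exp\!\big((2+o(1))\,\varepsilon^{-2}\big),\qquad \varepsilon\to0,\quad \varepsilon^2k\to\infty .$$
With Gaussian measurements, $O(k\log(1/\varepsilon))$ suffice for comparable accuracy [10]. An unfavourable basis therefore changes the dependence on the accuracy drastically, while the dependence on the latent dimension remains linear.

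We complement Theorem 1.1 in three ways.

(a) *General measurements (§4).* We prove nonasymptotic bounds for every nondegenerate $\mathcal A$, with noise and model mismatch. They improve for smoother maps. A version holds for ordinary least squares over a subset of the range of $F$.

(b) *Monte Carlo local coherences (§5).* The sampling distribution used in [2,9], and described in [1, §6.2], is computed from $K$ random pairs of latent codes. We show that it attains (1.3). For a fixed accuracy $\varepsilon$, the number $K$ need not depend on $k$ or $N$.

(c) *Exact local coherences (§5).* The distribution that this heuristic approximates is the one that minimizes the variation. We exhibit a map for which it needs $e^{ck}$ measurements to reach an accuracy that the heuristic reaches with $O(k)$.

These results concern random latent codes, and the errors do not vanish in the absence of noise. Both features are unavoidable without a coherence assumption, by Proposition 5.2(b) and Theorem 4.5 respectively. As in [1], we do not address the cost of solving the nonconvex fitting problem.

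### 1.3 Related work

Compressed sensing with generative models originates in [10], and lower bounds for unrestricted linear measurements appear in [16]. Guarantees for subsampled unitary matrices and ReLU networks were proved in [8,9]. They have been extended to partially deterministic sampling [20] and to infinite dimensions [4]. Lipschitz maps were treated in [1]. DeLise and Dexter [11] removed the homogeneity assumption for Fourier measurements. In the Bayesian setting, Adcock and Huang [3] extended the Gaussian analysis of [15] to subsampled orthogonal matrices.

All of these guarantees for structured measurements multiply the complexity of the model by a coherence or Christoffel factor. When that factor is moderate, they give much higher accuracy than Theorem 1.1. To our knowledge, no general coherence-free rate with $m$ linear in $k$ was known, nor any guarantee for the Monte Carlo distribution with $K$ independent of $k$. The question in [9] of whether *uniform, exact* recovery is possible with linear dependence on $k$ is a different one, and we do not settle it.

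Several of our tools are classical. Sampling according to the power spectrum of reference images is an established heuristic in MRI [18]. Truncation combined with a lower-tail bound is the basis of the small-ball method [19]. That a function with small support has large Dirichlet energy is a standard consequence of Gross's logarithmic Sobolev inequality [14], and a discrete analogue underlies Friedgut's junta theorem [13]. For the sharp constant we use a dimensional form of this inequality [6,21]. Our lower bound is modelled on the Gaussian equality case of the related inequality between mutual and Fisher information [12].

### 1.4 Outline

Sections 2 and 3 contain examples and definitions. The main results are stated in §4 and applied to local coherences in §5. The proofs occupy §§6–10.

## 2 Examples

### 2.1 Sampling problems

**Example 2.1 (Subsampled orthogonal matrices).** Let $A=\sqrt N\,u_i^\top$ with $i$ uniform in $\{1,\dots,N\}$. Then $\alpha=\beta=1$, and a sampling density amounts to a probability vector $\pi$ on the rows. The *local coherences* [1,9] are
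$$\sigma_i=\sup_{F(z)\ne F(z')}\frac{|u_i^\top(F(z)-F(z'))|^2}{\|F(z)-F(z')\|^2}. \tag{2.1}$$
The variation is $\Phi=\max_i\sigma_i/\pi_i$. Its minimum value $\|\sigma\|_{\ell^1}$ is attained at $\pi\propto\sigma$.

Suppose that $F$ is differentiable at some point, and let $P$ be the orthogonal projection onto the range of its Jacobian there. Taking limits in (2.1) gives $\sigma_i\ge\|Pu_i\|^2$, so $\Phi\ge\operatorname{rank}P$. Thus $m\gtrsim\Phi k$ requires at least order $k^2$ measurements whenever the Jacobian has full column rank somewhere.

**Example 2.2 (Vector-valued measurements).** A complex Fourier coefficient is a measurement with $\mathbb Y=\mathbb R^2$. A block of rows, such as a line of frequencies in MRI, corresponds to a larger $\mathbb Y$. Our bounds do not depend on the dimension of $\mathbb Y$.

### 2.2 Model classes

**Example 2.3 (Rank-one matrices).** The map $F(z)=zz^\top/(\sqrt2\|z\|)$ is positively homogeneous and $1$-Lipschitz, with $N=k^2$ and $\mathbb E\|F(z)\|^2=k/2$. For entrywise sampling, every local coherence is at least $1/4$. The condition $m\gtrsim\Phi k$ therefore asks for more measurements than there are entries.

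Theorem 1.1 gives any fixed relative accuracy with $O(k)$ measurements. Results of this kind are familiar in matrix completion [17]. Here the conclusion holds in every orthonormal basis of the matrix space, and it uses only the Lipschitz constant.

## 3 Key concepts

### 3.1 Envelopes and excess

The variation bounds every measurement of every normalized difference. We instead prescribe a range for each measurement and keep track of what falls outside it.

**Definition 3.1 (Envelope and excess).** An *envelope* is a measurable function $r(A)\in[0,\infty)$. The *excess* of $x\in\mathbb R^N$ over $r$ is
$$\Xi_r(x)=\Big(\mathbb E_A\big(\|A(x-\bar x)\|-r(A)\big)_+^2\Big)^{1/2}.$$
We say that $r$ has *level* $p\in(0,1)$ if
$$\gamma\{z:\|A(F(z)-\bar x)\|>r(A)\}\le p\quad\text{for almost every }A .$$
It has *cost* $B$ with respect to $\nu$ if $r^2\le B\nu$ almost everywhere.

By (1.1), the function $\Xi_r$ is $\sqrt\beta$-Lipschitz.

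**Example 3.2 (Variance sampling).** Let $v(A)=\mathbb E_z\|A(F(z)-\bar x)\|^2$ and $\nu=v/\mathbb E_Av$. The envelope $r=\sqrt{v/p}$ has level $p$ by Markov's inequality. It has cost $\beta V/p$ by (1.1).

### 3.2 Estimators

Let $T_A$ be the nearest-point projection of $\mathbb Y$ onto the closed ball with centre $A\bar x$ and radius $r(A)$. For a finite nonempty set $\mathbb U\subset\mathbb R^N$, the *clipped least-squares estimator* $\hat x$ is defined by
$$\hat u\in\operatorname*{argmin}_{u\in\mathbb U}\sum_{i=1}^m\frac{\|T_{A_i}b_i-T_{A_i}A_iu\|^2}{\nu(A_i)},\qquad \hat x=\operatorname*{argmin}_{w\in\mathbb R^N}\mathbb E_A\|Aw-T_AA\hat u\|^2 . \tag{3.1}$$
The second step uses no further data. In Example 2.1 it clips the entries of $U\hat u$ and applies $U^\top$. We also consider the *ordinary least-squares estimator*
$$\tilde u\in\operatorname*{argmin}_{u\in\mathbb U}\sum_{i=1}^m\frac{\|b_i-A_iu\|^2}{\nu(A_i)}. \tag{3.2}$$
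Ties are broken by a fixed ordering of $\mathbb U$. Our default model class is
$$\mathbb U=F(Z),\qquad Z=\{j/n:j\in\mathbb Z,\ |j|\le n^2\}^k,\qquad n=\lceil\rho\rceil. \tag{3.3}$$
Finally, we write
$$\psi_k(R)=\frac4{e^{2R/k}-1},$$
so that the leading term in (1.3) is $L^2\psi_k(\log\rho)$.

## 4 Main results

### 4.1 General results

The first result bounds the error in terms of the excess and the cost.

**Theorem 4.1 (General error bound).** *Let $r$ have cost $B$ with respect to $\nu$, let $\mathbb U$ be finite and nonempty, and let $x\in\mathbb R^N$. Put*
$$S^2=4\beta\operatorname{dist}(x,\mathbb U)^2+\frac{8B\log|\mathbb U|}{m}+16\,\mathbb E\eta^2 .$$
*Then*
$$\big(\alpha\,\mathbb E\|x-\hat x\|^2\big)^{1/2}\le\Xi_r(x)+S,\qquad \big(\alpha\,\mathbb E\|x-\tilde u\|^2\big)^{1/2}\le\Xi_r(x)+S+\max_{u\in\mathbb U}\Xi_r(u).$$

The second result shows that a typical signal has small excess. Let $F_d$ be the orthogonal projection of $F$ in $L^2(\gamma;\mathbb R^N)$ onto the polynomials of degree at most $d$, and put $\tau_d=\mathbb E\|F(z)-F_d(z)\|^2$.

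**Theorem 4.2 (Excess of a Lipschitz model).** *Let $r$ have level $p$, and put $Q=\mathbb E\,\Xi_r(F(z))^2$. Then the following bounds hold.*

(a) $Q\le2\beta\mathcal D/\log(1/p)$.

(b) $\displaystyle Q\le\beta L^2\,\psi_k\!\left(\frac{\log(1/p)}{1+\sqrt{2a_0/k}}\right)$, *where $a_0=p^{-2/k}-1$.*

(c) $Q\le2\beta\,(\tau_d+3^d\sqrt p\,V)$ *for every integer $d\ge0$.*

None of these bounds depends on how the measurements are aligned with the range of $F$.

### 4.2 Variance sampling

To allow for model mismatch, we let the target $x$ be any random vector defined jointly with $z$. The pair $(x,z)$ is independent of the random choice of measurements.

**Corollary 4.3 (Recovery without coherence).** *Use Example 3.2 with $p=\rho^{-2/3}$, and the class (3.3). Then*
$$\mathbb E\|x-\hat x\|^2\lesssim\frac\beta\alpha\left(E_F+\frac{L^2k}{\rho^2}+\mathbb E\|x-F(z)\|^2\right)+\frac{\mathbb E\eta^2}{\alpha},$$
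*where*
$$E_F=\min\left\{\frac{\mathcal D}{\log\rho},\ \inf_{d\ge0}\left(\tau_d+\frac{(3^d+\log\rho)V}{\rho^{1/3}}\right)\right\}.$$

The logarithmic term involves the average size $\mathcal D$ of the Jacobian, which may be far smaller than $L^2k$. The second expression in $E_F$ shows that the part of $F$ of degree at most a small multiple of $\log\rho$ is recovered at an algebraic rate.

The next result has the form of the guarantee in [1, §6.1]. It concerns a fixed target and ordinary least squares over a restricted range.

**Corollary 4.4 (Ordinary least squares).** *Use variance sampling, and let $\zeta=L\sqrt{k/\log\rho}$. There is a finite nonempty set $\mathbb U_0\subset\operatorname{Ran}(F)$ such that*
$$\gamma\{z:\operatorname{dist}(F(z),\mathbb U_0)\le5\zeta\}\ge1-e^{-k/(2\log\rho)}$$
*and, for every $x\in\mathbb R^N$, the estimator (3.2) over $\mathbb U_0$ satisfies*
$$\mathbb E\|x-\tilde u\|^2\lesssim\frac\beta\alpha\big(\operatorname{dist}(x,\mathbb U_0)^2+\zeta^2\big)+\frac{\mathbb E\eta^2}\alpha .$$

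### 4.3 The lower bound

**Theorem 4.5 (Lower bound for adaptive algorithms).** *In the regime (1.2), there is an $N_0=N_0(k,m)$ with the following property. For every orthogonal matrix $U$ of size $N\ge N_0$, there is a positively homogeneous, $L$-Lipschitz map $F:\mathbb R^k\to\mathbb R^N$ for which every $m$-sample algorithm satisfies*
$$\mathbb E\|F(z)-\hat x\|^2\ge(1-o(1))\,L^2\psi_k(\log\rho).$$

## 5 Application to sampling by local coherences

The supremum (2.1) is hard to compute, so in practice it is replaced by a maximum over random pairs. Draw $z_1,z_1',\dots,z_K,z_K'$ independently from $\gamma$, and independently of $(x,z)$. Put $d_j=F(z_j)-F(z_j')$ and
$$\sigma'(A)=\max_{j\le K}\frac{\|Ad_j\|^2}{\|d_j\|^2},\qquad \nu=\frac{\sigma'}{\mathbb E_A\sigma'},\qquad r(A)=2\max_{j\le K}\|Ad_j\| . \tag{5.1}$$
We interpret the ratio as zero when $d_j=0$, and take $\nu=1$ if all the $d_j$ vanish. In Example 2.1, this $\nu$ is precisely the distribution described in [1, §6.2].

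**Theorem 5.1 (Monte Carlo local coherences).** *Let $K\ge3$, and use (5.1) with the class (3.3). With the expectation including the $K$ pairs,*
$$\mathbb E\|x-\hat x\|^2\lesssim\frac\beta\alpha\left(\frac{\mathcal D}{\log K}+L^2(k+\log K)\frac{K\log\rho}{\rho}+\mathbb E\|x-F(z)\|^2\right)+\frac{\mathbb E\eta^2}\alpha .$$
*Suppose further that $\alpha=\beta=1$, $x=F(z)$, $\eta=0$ and $K=\lceil\rho/\log^3\rho\rceil$. Then, in the regime (1.2),*
$$\mathbb E\|x-\hat x\|^2\le(1+o(1))\,L^2\psi_k(\log\rho).$$

Thus an error of $\varepsilon^2L^2k$ is reached with $K$ and $m/k$ depending only on $\varepsilon$ and $\beta/\alpha$. The proof does not show that $\sigma'$ is close to $\sigma$. In fact, no such theorem holds for $\sigma$ itself.

**Proposition 5.2 (Exact coherences and worst-case codes).** *Let $U$ be the identity. For each $k\ge2$, there are positively homogeneous, $1$-Lipschitz maps $F^{(1)}$ and $F^{(2)}$ on $\mathbb R^k$ such that the following hold whenever $1\le m\le e^{k/8}/(32(k+2))$.*

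(a) *If $m$ rows are drawn independently with probabilities proportional to the local coherences of $F^{(1)}$, then every estimator has $\mathbb E\|F^{(1)}(z)-\hat x\|^2\ge k/8$.*

(b) *For every $m$-sample algorithm, there is a fixed code $z$ with $\|z\|=\sqrt k$ and $\mathbb E\|F^{(2)}(z)-\hat x\|^2\ge k/30$.*

**Remark 5.3.** As $K\to\infty$, the Monte Carlo distribution in Example 2.1 converges almost surely to the exact one. Hence, for a fixed measurement budget, computing the local coherences more accurately can make recovery worse. The supremum (2.1) assigns measurements to regions of the latent space that have negligible probability.

## 6 Technical ingredients for the proofs

We use the following standard facts, in which $z\sim\gamma$. For (A)–(C), see [5].

(A) If $g$ is locally Lipschitz and square integrable, then $\operatorname{Var}g(z)\le\mathbb E\|\nabla g(z)\|^2$. If $g$ is $L$-Lipschitz, then $\mathbb P(g>\mathbb Eg+t)\le e^{-t^2/(2L^2)}$ for $t>0$.

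(B) If $\phi\in H^1(\mathbb R^k)$ and $\int\phi^2=1$, then
$$\int\phi^2\log\phi^2\le\frac k2\log\left(\frac2{\pi ek}\int\|\nabla\phi\|^2\right).$$

(C) A polynomial $f$ of degree at most $d$ with values in a Hilbert space satisfies $(\mathbb E\|f\|^4)^{1/2}\le3^d\,\mathbb E\|f\|^2$. This follows from scalar hypercontractivity and the triangle inequality in $L^2$, applied to the sum of the squared coordinates.

(D) The function $\psi_k$ is decreasing, and $\psi_k(R)\le2k/R$. For $0<R\le C_0k$, we have $k/R=O(\psi_k(R))$ and $\psi_k((1+o(1))R)=(1+o(1))\psi_k(R)$. The last two claims hold because $t/(e^t-1)$ extends to a positive continuous function on $[0,\infty)$.

We need (B) in the following Gaussian form; compare [6].

**Lemma 6.1.** *Let $g:\mathbb R^k\to\mathbb R$ be Lipschitz, with $\gamma\{g\ne0\}\le p$. For every $s>0$,*
$$\log(1/p)\,\mathbb Eg^2\le2s\,\mathbb E\|\nabla g\|^2+\frac k2(s-1-\log s)\,\mathbb Eg^2+\frac{1-s}2\,\mathbb E\big[(\|z\|^2-k)g^2\big].$$

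*Proof.* We may assume that $\mathbb Eg^2=1$. Jensen's inequality for the probability measure $g^2\,d\gamma$ gives $\mathbb E[g^2\log g^2]\ge\log(1/p)$.

Let $c=\mathbb E[(\|z\|^2-k)g^2]$, and let $\phi$ be $g$ times the square root of the density of $\gamma$. Gaussian integration by parts gives $\mathbb E\langle z,\nabla g^2\rangle=c$. Therefore
$$\int\|\nabla\phi\|^2=\mathbb E\|\nabla g-zg/2\|^2=\mathbb E\|\nabla g\|^2+\frac{k-c}4 .$$
Also,
$$\int\phi^2\log\phi^2=\mathbb E[g^2\log g^2]-\frac k2\log(2\pi)-\frac{k+c}2 .$$
By (B) and the inequality $\log t\le st-1-\log s$, applied with $t=\frac4k\int\|\nabla\phi\|^2$,
$$\int\phi^2\log\phi^2\le2s\int\|\nabla\phi\|^2-\frac k2\log(2\pi e^2s).$$
Substituting the two identities proves the lemma. ∎

## 7 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* For a $\mathbb Y$-valued function $g$ of $A$, write
$$\|g\|_{\mathcal A}^2=\mathbb E_A\|g(A)\|^2,\qquad \|g\|_m^2=\frac1m\sum_{i=1}^m\frac{\|g(A_i)\|^2}{\nu(A_i)}.$$
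Let $g_u(A)=T_AAx-T_AAu$ and $\Gamma=\max_{u\in\mathbb U}\big(\|g_u\|_{\mathcal A}^2-2\|g_u\|_m^2\big)$.

*Step 1: a one-sided deviation bound.* We claim that
$$\mathbb E\Gamma\le8B\log|\mathbb U|/m. \tag{7.1}$$
If $B=0$, then every $g_u$ vanishes, so assume $B>0$. We have $\|g_u(A)\|^2\le4r(A)^2\le4B\nu(A)$. In particular, $g_u$ vanishes where $\nu$ does. The variables $W_i=\|g_u(A_i)\|^2/\nu(A_i)$ therefore lie in $[0,4B]$ and have mean $\|g_u\|_{\mathcal A}^2$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, we get $\mathbb Ee^{-W_i/(4B)}\le\exp(-\|g_u\|_{\mathcal A}^2/(8B))$. By independence,
$$\mathbb E\exp\left(\frac m{8B}\big(\|g_u\|_{\mathcal A}^2-2\|g_u\|_m^2\big)\right)\le1 .$$
Summing over $u$ and applying Jensen's inequality gives (7.1).

*Step 2: the fit.* Let $u^*$ be a point of $\mathbb U$ nearest to $x$, and put $h(A)=A(x-u^*)$. Each $T_A$ is $1$-Lipschitz. Using this and the minimality of $\hat u$,
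$$\|g_{\hat u}\|_m\le\left(\frac1m\sum_i\frac{\|T_{A_i}b_i-T_{A_i}A_i\hat u\|^2}{\nu(A_i)}\right)^{1/2}+\eta\le\|h\|_m+2\eta .$$
Similarly,
$$\|g_{\tilde u}\|_m\le\left(\frac1m\sum_i\frac{\|b_i-A_i\tilde u\|^2}{\nu(A_i)}\right)^{1/2}+\eta\le\|h\|_m+2\eta .$$
For $u\in\{\hat u,\tilde u\}$ it follows that $\|g_u\|_{\mathcal A}^2\le4\|h\|_m^2+16\eta^2+\Gamma$. Since $\mathbb E\|h\|_m^2\le\beta\|x-u^*\|^2$, both estimators satisfy $\mathbb E\|g_u\|_{\mathcal A}^2\le S^2$.

*Step 3: removing the clipping.* For every $w\in\mathbb R^N$, the function $A\mapsto Aw-T_AAw$ has norm $\Xi_r(w)$. By (3.1), the function $A\mapsto A\hat x$ is the orthogonal projection of $A\mapsto T_AA\hat u$ onto a subspace that contains $A\mapsto Ax$. Hence
$$\sqrt\alpha\,\|x-\hat x\|\le\big(\mathbb E_A\|Ax-T_AA\hat u\|^2\big)^{1/2}\le\Xi_r(x)+\|g_{\hat u}\|_{\mathcal A}.$$
The triangle inequality also gives
$$\sqrt\alpha\,\|x-\tilde u\|\le\Xi_r(x)+\|g_{\tilde u}\|_{\mathcal A}+\Xi_r(\tilde u).$$
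Both claims now follow from Step 2 and Minkowski's inequality. ∎

*Proof of Theorem 4.2.* We may assume that $Q>0$. Let
$$g_A(z)=\big(\|A(F(z)-\bar x)\|-r(A)\big)_+,\qquad H(z)=\mathbb E_Ag_A(z)^2=\Xi_r(F(z))^2 .$$
For almost every $A$, the function $g_A$ satisfies the hypotheses of Lemma 6.1, and $\|\nabla g_A\|\le\|A\,DF\|_{\rm HS}$ almost everywhere. Applying (1.1) to the columns of $DF$ gives $\mathbb E_A\mathbb E_z\|\nabla g_A\|^2\le\beta\mathcal D$. Integrating Lemma 6.1 over $A$, we obtain
$$Q\log(1/p)\le2s\beta\mathcal D+\frac k2(s-1-\log s)\,Q+\frac{1-s}2\operatorname{Cov}(\|z\|^2,H). \tag{7.2}$$
The choice $s=1$ proves (a).

For (b), put $a=4\beta L^2/Q$. The function $\sqrt H$ is $\sqrt\beta L$-Lipschitz, so (A) gives $\operatorname{Var}H\le4\beta L^2Q=aQ^2$. Since $\operatorname{Var}\|z\|^2=2k$, the covariance in (7.2) is at most $Q\sqrt{2ka}$.

Now take $s=1/(1+a)$. Then
$$2s\beta\mathcal D\le2s\beta L^2k=\frac k2(1-s)Q,\qquad 0<1-s\le\log(1+a).$$
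Dividing (7.2) by $Q$ therefore yields
$$\log(1/p)\le\frac k2\big(1+\sqrt{2a/k}\big)\log(1+a).$$
If $a\le a_0$, we replace $a$ by $a_0$ under the square root and solve for $Q$, which gives (b). If $a>a_0$, then $Q<\beta L^2\psi_k(\log(1/p))$, and (b) holds because $\psi_k$ is decreasing.

For (c), observe that
$$g_A\le\mathbf 1_{\{g_A\ne0\}}\|A(F_d-\bar x)\|+\|A(F-F_d)\|.$$
By the Cauchy–Schwarz inequality and (C), the first term has second moment at most $3^d\sqrt p\,\mathbb E_z\|A(F_d-\bar x)\|^2$. We square, integrate over $z$ and $A$, and use $\mathbb E\|F_d-\bar x\|^2\le V$. ∎

## 8 Proofs of Corollaries 4.3 and 4.4

We first specialize Theorem 4.1 to the class (3.3). A real number $t$ is within $1/(2n)$ of the one-dimensional grid if $|t|\le n$. Otherwise its distance is $|t|-n\le t^2/(4n)$. Consequently,
$$\mathbb E\operatorname{dist}(z,Z)^2\le k\left(\frac1{4n^2}+\frac3{16n^2}\right)\le\frac k{\rho^2},\qquad \log|Z|\lesssim k\log\rho . \tag{8.1}$$
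We also have
$$\Xi_r(x)\le\Xi_r(F(z))+\sqrt\beta\,\|x-F(z)\|,\qquad \operatorname{dist}(x,\mathbb U)\le\|x-F(z)\|+L\operatorname{dist}(z,Z).$$
Allow $(r,\nu,B)$ to be random and independent of $(x,z)$. Applying Theorem 4.1 conditionally, and then Minkowski's inequality, gives
$$\begin{aligned}\big(\alpha\,\mathbb E\|x-\hat x\|^2\big)^{1/2}\le{}&\big(\mathbb E\,\Xi_r(F(z))^2\big)^{1/2}\\&+C\left(\frac{\log\rho}\rho\,\mathbb EB+\frac{\beta L^2k}{\rho^2}+\beta\,\mathbb E\|x-F(z)\|^2+\mathbb E\eta^2\right)^{1/2},\end{aligned} \tag{8.2}$$
where $C$ is absolute. The coefficient of the first term is one, which is what yields the sharp constant in (1.3).

*Proof of Corollary 4.3.* Here $B=\beta V\rho^{2/3}$, so $B\log\rho/\rho=\beta V\rho^{-1/3}\log\rho$. This quantity is $\lesssim\beta\mathcal D/\log\rho$, and hence $\lesssim\beta E_F$. Parts (a) and (c) of Theorem 4.2 give $Q\lesssim\beta E_F$. The result follows from (8.2). ∎

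*Proof of Corollary 4.4.* Use the same envelope, and define
$$\mathbb U_0=\{u\in F(Z):\Xi_r(u)\le5\sqrt\beta\,\zeta\},\qquad h(z)=\beta^{-1/2}\,\Xi_r(F(z))+L\operatorname{dist}(z,Z).$$
The function $h$ is $2L$-Lipschitz. By Theorem 4.2(a) and (8.1), its mean is at most $\sqrt3\,\zeta+L\sqrt k/\rho\le3\zeta$. So (A) gives
$$\mathbb P(h>5\zeta)\le e^{-k/(2\log\rho)}<1.$$
Suppose that $h(z)\le5\zeta$, and let $z'\in Z$ be nearest to $z$. Then $\Xi_r(F(z'))\le\sqrt\beta\,h(z)$, so $F(z')\in\mathbb U_0$. Moreover $\|F(z)-F(z')\|\le5\zeta$. This proves the first claim and shows that $\mathbb U_0$ is nonempty.

For the second claim, we have $\Xi_r(x)\le\sqrt\beta\,(\operatorname{dist}(x,\mathbb U_0)+5\zeta)$ and $B\log|\mathbb U_0|/m\lesssim\beta\zeta^2$. Now apply Theorem 4.1. ∎

## 9 Proofs of Theorems 4.5 and 1.1

By scaling, we take $L=1$. We first construct a Lipschitz map that has large energy although each of its coordinates is rarely nonzero. We then show that an algorithm cannot find this energy in a product of independent copies of the map.

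### 9.1 A map with rarely active coordinates

**Lemma 9.1.** *Let $\ell\ge2$, $t>0$ and $\Lambda>1$. Put $I=\frac\ell2\log(1+t^{-2})$, and suppose that $s:=I-\log\Lambda>0$. There is a positively homogeneous map $G$ from $\mathbb R^\ell$ to a finite-dimensional Euclidean space such that, for $z\sim\mathcal N(0,I_\ell)$:*

(i) *$G$ is $\sqrt{1+2/I}$-Lipschitz, and $\|G(z)\|^2\le4t^2\|z\|^2/\ell$;*

(ii) *$\mathbb P(G_j(z)\ne0)\le1/\Lambda$ for every coordinate $j$;*

(iii) *$\mathbb E\|G(z)\|^2\ge4t^2(1-\delta)$, where*
$$\delta=\frac{32I}{s^2}+\frac{4(1+t^{-2})}s+3e^{-s/4}.$$

*Proof.* Let $\varphi_t$ be the density of $\mathcal N(0,t^2I_\ell)$. Put $\theta=\sqrt\ell\,z/\|z\|$ and $y=\theta+t\xi$, where $\xi$ is an independent standard Gaussian vector. Let $\bar\varphi$ be the density of $y$. For a finite partition $\{C_j\}$ of $\mathbb R^\ell$, to be chosen below, define
$$P_j(w)=\int_{C_j}\varphi_t(y-w)\,dy,\qquad \bar P_j=\mathbb EP_j(\theta),\qquad G^0_j(w)=2t\Big(\sqrt{P_j(w)}-\sqrt{\Lambda\bar P_j}\Big)_+ .$$
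Set $G(z)=\|z\|\,G^0(\theta)/\sqrt\ell$ and $G(0)=0$. Property (ii) is Markov's inequality for $P_j(\theta)$.

*Property (i).* Clearly $\|G^0\|\le2t$. By the reverse triangle inequality in each $L^2(C_j)$,
$$\begin{aligned}\|G^0(w)-G^0(w')\|^2&\le4t^2\int\Big(\sqrt{\varphi_t(y-w)}-\sqrt{\varphi_t(y-w')}\Big)^2dy\\&=8t^2\big(1-e^{-\|w-w'\|^2/(8t^2)}\big)\le\|w-w'\|^2 .\end{aligned}$$
Thus $G$ is continuous, and locally Lipschitz away from the origin. At almost every point, its derivative has norm at most $2t/\sqrt\ell$ in the radial direction and at most $1$ on the orthogonal complement. Its Lipschitz constant is therefore at most $\sqrt{1+4t^2/\ell}$. Since $I\le\ell/(2t^2)$, this proves (i).

*Property (iii).* Let $J$ be the index of the cell containing $y$. Since $\|z\|$ and $\theta$ are independent,
$$\mathbb E\|G(z)\|^2=\mathbb E\|G^0(\theta)\|^2=4t^2\,\mathbb E\Big(1-\sqrt{\Lambda\bar P_J/P_J(\theta)}\Big)_+^2 .$$
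Take the partition consisting of the dyadic cubes of side $2^{-i}$ in $[-i,i)^\ell$, together with the complement of this box. Both densities are positive and continuous. By dominated convergence, as $i\to\infty$ the last expectation tends to
$$\mathbb E\big(1-\sqrt\Lambda\,e^{-X/2}\big)_+^2,\qquad X=\log\frac{\varphi_t(y-\theta)}{\bar\varphi(y)}. \tag{9.1}$$
Write $X=X_0-X_1$, where
$$X_0=\log\frac{\varphi_t(y-\theta)}{\varphi_{\sqrt{1+t^2}}(y)}=I+\frac{\ell-\|\xi\|^2+2t\langle\theta,\xi\rangle}{2(1+t^2)},\qquad X_1=\log\frac{\bar\varphi(y)}{\varphi_{\sqrt{1+t^2}}(y)} .$$
The variable $X_0$ has mean $I$ and variance
$$\frac{2\ell+4t^2\ell}{4(1+t^2)^2}\le\frac\ell{1+t^2}\le2I.$$

The mean of $X_1$ is the relative entropy of the law of $\theta+t\xi$ with respect to that of $z+t\xi$. By joint convexity of relative entropy,
$$\mathbb EX_1\le\frac{\mathbb E\|\theta-z\|^2}{2t^2}\le\frac{\mathbb E(\|z\|^2-\ell)^2}{2t^2\ell}=t^{-2}.$$
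Its negative part has mean at most $\mathbb Ee^{-X_1}=1$, so $\mathbb E(X_1)_+\le1+t^{-2}$. Chebyshev's and Markov's inequalities now give
$$\mathbb P(X<I-s/2)\le\mathbb P(X_0<I-s/4)+\mathbb P(X_1>s/4)\le\frac{32I}{s^2}+\frac{4(1+t^{-2})}s .$$
When $X\ge I-s/2$, the integrand in (9.1) is at least $1-2e^{-s/4}$. Hence the expectation in (9.1) is strictly larger than $1-\delta$, and (iii) holds for a sufficiently fine partition. ∎

### 9.2 Independent copies

**Lemma 9.2.** *Let $G$ be as in Lemma 9.1, let $1\le M\le m$, and let $z^1,\dots,z^M$ be independent standard Gaussian vectors in $\mathbb R^\ell$. Every adaptive algorithm that reads at most $m$ coordinates of $x=(G(z^1),\dots,G(z^M))$ satisfies*
$$\mathbb E\|x-\hat x\|^2\ge4t^2M\left(1-\delta-3\Big(\frac m{M\Lambda}\Big)^{1/4}\right).$$

*Proof.* For each block $i$, consider a *reference run* of the algorithm, with the same internal randomness but with $z^i$ replaced by $0$. This run is independent of $z^i$. Let $w^i$ be block $i$ of its output. Let $E_i$ be the event that the true run reads only zeros in block $i$. On $E_i$, the two runs coincide.

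Let $m_i$ be the number of queries that the true run makes in block $i$, and put $n_0=\lceil\sqrt{\Lambda m/M}\rceil$. The two runs make the same queries up to and including the first one that has a nonzero answer in block $i$. So if $E_i$ fails and $m_i\le n_0$, then $G(z^i)$ is nonzero at one of the first $n_0$ coordinates that the reference run reads in this block. By Lemma 9.1(ii) and Markov's inequality,
$$\frac1M\sum_i\mathbb P(E_i^c)\le\frac{n_0}\Lambda+\frac m{Mn_0}\le3\sqrt{\frac m{M\Lambda}} .$$

Let $\omega_i$ be the fraction of $\|w^i\|^2$ carried by the support of $G(z^i)$, with $\omega_i=0$ if $w^i=0$. Independence and Lemma 9.1(ii) give $\mathbb E\omega_i\le1/\Lambda$. Projecting onto the line spanned by $w^i$ and using the Cauchy–Schwarz inequality shows that
$$\|G(z^i)-w^i\|^2\ge(1-\omega_i)\|G(z^i)\|^2.$$
The squared error in block $i$ is therefore at least $(1-Y_i)\|G(z^i)\|^2$, where $Y_i=\min\{1,\mathbf 1_{E_i^c}+\omega_i\}$. These variables satisfy
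$$\frac1M\sum_i\mathbb EY_i\le4\sqrt{\frac m{M\Lambda}}.$$
Finally, $\mathbb E\|z^i\|^4/\ell^2=1+2/\ell\le2$. Lemma 9.1(i) and the Cauchy–Schwarz inequality thus give $\mathbb E[Y_i\|G(z^i)\|^2]\le4t^2\sqrt{2\,\mathbb EY_i}$. Summing over $i$, and using the concavity of the square root and Lemma 9.1(iii), completes the proof. ∎

### 9.3 Conclusion of the proofs

*Proof of Theorem 4.5.* Put $R=\log\rho$, and choose
$$\ell=\begin{cases}k,&k\le R^3,\\ \lceil R^2\rceil,&k>R^3,\end{cases}\qquad M=\lfloor k/\ell\rfloor,\qquad s=R^{2/3},\qquad \Lambda=e^{R+s},\qquad I=R+2s .$$
Define $t$ by $t^{-2}=e^{2I/\ell}-1$. In the regime (1.2), we have $t^{-2}=O(1)$ and $I/s^2\to0$, so $\delta\to0$. Moreover,
$$\frac m{M\Lambda}\le2\ell e^{-s}\le2R^3e^{-s}\to0 .$$

Apply $G$ to $M$ disjoint blocks of $\ell$ latent coordinates and divide by $\sqrt{1+2/I}$. Pad the result with zeros and multiply by $U^\top$. This defines a positively homogeneous, $1$-Lipschitz map $F$. By Lemma 9.2, every $m$-sample algorithm has mean squared error at least
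$$(1-o(1))\,\frac{4M}{e^{2I/\ell}-1}.$$
If $k\le R^3$, this is $(1-o(1))\psi_k(I)$, which equals $(1-o(1))\psi_k(R)$ by (D). If $k>R^3$, then $M\ell/k\to1$ and $I/\ell\to0$. The bound is then $(1-o(1))\,2k/R$, and $2k/R\ge\psi_k(R)$. ∎

*Proof of Theorem 1.1.* The nonasymptotic bound is Corollary 4.3 applied to Example 2.1. The lower bound in (1.3), including the homogeneous case, is Theorem 4.5.

For the upper bound in (1.3), put $R=\log\rho$ and use Example 3.2 with $p=R^3/\rho$. Then $B\le k\rho/R^3$, so the second term of (8.2) is $O(\sqrt k/R)$. By (D), this is $o(\sqrt{\psi_k(R)})$.

In the regime (1.2), we have $k\to\infty$, $a_0=O(1)$ and $\log(1/p)=(1+o(1))R$. Theorem 4.2(b) and (D) therefore give $Q\le(1+o(1))\psi_k(R)$. Substituting into (8.2) completes the proof. ∎

## 10 Proofs of Theorem 5.1 and Proposition 5.2

We compare the random envelope (5.1) with a deterministic one. For $p\in(0,1)$, define the quantile envelope
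$$q(A)=\inf\big\{t\ge0:\gamma\{z:\|A(F(z)-\bar x)\|>t\}\le p\big\}.$$
It has level $p$.

**Lemma 10.1.** *The envelope $r$ in (5.1) satisfies*
$$\big(\mathbb E\,\Xi_r(F(z))^2\big)^{1/2}\le\big(\mathbb E\,\Xi_q(F(z))^2\big)^{1/2}+\left(\frac{2\beta V}{Kp}\right)^{1/2}.$$

*Proof.* Fix $A$ and omit it from the notation. Put $f=A(F(z)-\bar x)$ and $v=\mathbb E\|f\|^2$. We have the pointwise bound
$$(\|f\|-r)_+\le(\|f\|-q)_++\mathbf 1_{\{r<q\}}\min\{\|f\|,q\}. \tag{10.1}$$
Since $r$ and $f$ are independent, the last term has second moment at most $w\,\mathbb P(r<q)$, where $w=\min\{v,q^2\}$. We may assume that $w>0$.

Let $f'$ be an independent copy of $f$. By the definition of $q$, we have $\mathbb P(\|f\|\ge q)\ge p$. Condition on such a value of $f$. Then
$$\|f-f'\|\ge q-\langle f',f/\|f\|\rangle,$$
and the inner product has mean zero and variance at most $v$. By Cantelli's inequality, it is smaller than $q/2$ with probability at least $q^2/(4v+q^2)\ge w/(5v)$. Hence
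$$\mathbb P(\|f-f'\|\ge q/2)\ge\frac{pw}{5v}.$$

The vectors $Ad_j$ are $K$ independent copies of $f-f'$. It follows that
$$w\,\mathbb P(r<q)\le w\exp\left(-\frac{Kpw}{5v}\right)\le\frac{5v}{eKp}\le\frac{2v}{Kp}.$$
Now take $L^2$ norms in (10.1) over $A$, $z$ and the $K$ pairs, and use $\mathbb E_Av\le\beta V$. ∎

*Proof of Theorem 5.1.* By (1.1), we have $\mathbb E_A\sigma'\le\beta K$. Since $r^2\le4\sigma'\max_j\|d_j\|^2$, the envelope has cost
$$B=4\beta K\max_j\|d_j\|^2.$$
Each $\|z_j-z_j'\|^2/2$ is a $\chi^2_k$ variable, and $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$. Jensen's inequality gives $\mathbb E\max_j\|d_j\|^2\le8L^2\log(2^{k/2}K)$. Hence
$$\mathbb EB\lesssim\beta KL^2(k+\log K).$$

Choose $p=(\log K)^2/K$. Then $p<1$ and $\log(1/p)\ge(1-2/e)\log K$. Lemma 10.1 and Theorem 4.2(a) give
$$\mathbb E\,\Xi_r(F(z))^2\lesssim\frac{\beta\mathcal D}{\log K}+\frac{\beta V}{\log^2K}\lesssim\frac{\beta\mathcal D}{\log K}.$$
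The first claim follows from (8.2).

For the second claim, put $R=\log\rho$. Both $\log K$ and $\log(1/p)$ equal $(1+o(1))R$. The last term in Lemma 10.1 and the last term in (8.2) are $O(L\sqrt k/R)$, which is $o(L\sqrt{\psi_k(R)})$ by (D). Theorem 4.2(b) and (D) give $\mathbb E\,\Xi_q(F(z))^2\le(1+o(1))L^2\psi_k(R)$, and the claim follows. ∎

*Proof of Proposition 5.2.* Take a maximal family of unit vectors $w_1,\dots,w_n\in\mathbb R^k$ with pairwise inner products at most $1/2$. The caps $\{w:\langle w,w_j\rangle>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$ [7, Lem. 2.2]. Hence $n\ge e^{k/8}$. Define
$$h_j(z)=\Big(\langle w_j,z\rangle-\tfrac{\sqrt3}2\|z\|\Big)_+,\qquad h=(h_j)_{j=1}^n .$$
The sets $\{h_j>0\}$ are disjoint open cones of half-angle $\pi/6$. On the $j$th cone,
$$\|\nabla h_j(z)\|^2=\tfrac74-\sqrt3\,\langle w_j,z/\|z\|\rangle\le\tfrac14.$$
So $h$ is $\frac12$-Lipschitz. We set $F^{(1)}(z)=(z/2,h(z))$ and $F^{(2)}=2h$.

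*Part (a).* Let $c=1-\sqrt3/2$. Comparing the codes $w_j$ and $0$ shows that the coordinate $h_j$ has local coherence at least $c^2/(c^2+1/4)\ge1/16$. All local coherences are at most one, so every sampling probability is at most $16/n$.

For each $z$, the supports of $F^{(1)}(z)$ and $F^{(1)}(-z)$ together contain at most $k+2$ coordinates. All $m$ samples miss them with probability at least $1-16m(k+2)/n\ge1/2$. On this event the two signals produce the same data, so the sum of the two squared errors is at least
$$\tfrac12\|F^{(1)}(z)-F^{(1)}(-z)\|^2\ge\tfrac12\|z\|^2.$$
Averaging over $z$ and using the symmetry of $\gamma$ gives a mean squared error of at least $k/8$.

*Part (b).* The signal $F^{(2)}(\sqrt k\,w_j)$ is $2c\sqrt k$ times the $j$th coordinate vector. Fix the randomness of the algorithm, and let $w$ be its output when all answers are zero. At least $n-m$ indices $j$ are not read in that run. For each such $j$, the output on the $j$th signal is also $w$. The squared error is then at least $4c^2k(1-\omega_j)$, where $\omega_j$ is the fraction of $\|w\|^2$ in coordinate $j$, or zero if $w=0$.

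Since $\sum_j\omega_j\le1$, the squared error averaged over all $j$ is at least
$$4c^2k\,\frac{n-m-1}{n}\ge2c^2k\ge\frac k{30}.$$
Averaging over the randomness of the algorithm and selecting the worst $j$ proves (b). ∎

## References

[1] B. Adcock, J. M. Cardenas and N. Dexter. A unified framework for learning with nonlinear model classes from arbitrary linear samples. arXiv:2311.14886 (extended version).

[2] B. Adcock, J. M. Cardenas and N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. *NeurIPS*, 2023.

[3] B. Adcock and N. Huang. How many measurements are enough? Bayesian recovery in inverse problems with general distributions. arXiv:2505.10630, 2025.

[4] P. Angella, V. P. Pastore and M. Santacesaria. Infinite dimensional generative sensing. arXiv:2603.03196, 2026.

[5] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

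[6] D. Bakry and M. Ledoux. A logarithmic Sobolev form of the Li–Yau parabolic inequality. *Rev. Mat. Iberoam.* 22, 2006.

[7] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[8] A. Berk, S. Brugiapaglia, B. Joshi, Y. Plan, M. Scott and Ö. Yilmaz. A coherence parameter characterizing generative compressed sensing with Fourier measurements. *IEEE J. Sel. Areas Inf. Theory* 3, 2022.

[9] A. Berk, S. Brugiapaglia, Y. Plan, M. Scott, X. Sheng and Ö. Yilmaz. Model-adapted Fourier sampling for generative compressed sensing. arXiv:2310.04984, 2023.

[10] A. Bora, A. Jalal, E. Price and A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[11] A. DeLise and N. Dexter. Active learning for conditional generative compressed sensing. arXiv:2605.05435, 2026.

[12] S. Yu. Efroimovich. Information contained in a sequence of observations. *Problems Inform. Transmission* 15, 1979.

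[13] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18, 1998.

[14] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

[15] A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[16] A. Kamath, S. Karmalkar and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938, 2019.

[17] R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inform. Theory* 56, 2010.

[18] F. Knoll, C. Clason, C. Diwoky and R. Stollberger. Adapted random sampling patterns for accelerated MRI. *Magn. Reson. Mater. Phys.* 24, 2011.

[19] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[20] Y. Plan, M. S. Scott and Ö. Yilmaz. Partially deterministic sampling for compressed sensing with denoising guarantees. arXiv:2604.04802, 2026.

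[21] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.
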